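# WHICH ACTUATORS GIVE SECOND-ORDER CONVERGENCE IN DIRICHLET CONTROL ON CONVEX POLYGONS?

Claude

*Autonomous unpublished manuscript*

□ *We study Dirichlet control of the Poisson equation on a convex polygon by finitely many boundary profiles in $L^2$, discretized by linear finite elements. For desired states in $W^{1,p}$, $p>2$, we give a necessary and sufficient condition for the controls to converge with order $h^2$ for all data and on all quasi-uniform meshes: the harmonic extensions of the profiles must have integrable Hessians with respect to an explicit corner weight. For piecewise constant profiles without jumps at the vertices, the worst-case order is exactly $h^2|\log h|^2$. One logarithm cancels under uniform refinement of any coarse triangulation.*

**Keywords** Dirichlet boundary control; Edge flips; Finite elements; Inverse theorem; Nonsmooth boundary data.

**AMS Subject Classification** 65N30; 65N15; 49M25.

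## 1. INTRODUCTION

This paper determines which actuator shapes allow second-order convergence for an elliptic problem with finitely many controls in the Dirichlet condition. If the control ranges over all square integrable boundary functions, the known $L^2$ estimates for it on general quasi-uniform meshes have order at most one, see [1, 6, 9]. Vexler [14] obtained order two for finitely many controls whose profiles are traces of $H^{5/2}$ functions. This assumption excludes kinks and jumps. We ask how much of it is needed.

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and add the subscript $\Gamma$ for $L^2(\Gamma)$. Given profiles $g_1,\dots,g_n\in L^2(\Gamma)$ and $f\in L^2(\Omega)$, the state equation is
$$-\Delta u=f\ \text{ in }\Omega,\qquad u=Bq:=\sum_{i=1}^nq_ig_i\ \text{ on }\Gamma. \tag{1.1}$$
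For $F\in L^2(\Omega)$, let $z_F\in H^2(\Omega)\cap H^1_0(\Omega)$ solve $-\Delta z_F=F$. The harmonic extension $Hg\in L^2(\Omega)$ of $g\in L^2(\Gamma)$ is defined by
$$(Hg,F)=-(g,\partial_nz_F)_\Gamma\qquad\forall F\in L^2(\Omega), \tag{1.2}$$
and (1.1) means $u=z_f+HBq$. With $\alpha>0$, $\bar u\in L^2(\Omega)$ and a nonempty closed convex set $Q_{ad}\subset\mathbb R^n$, the control problem is
$$\text{Minimize } j(q)=\tfrac12\|z_f+HBq-\bar u\|^2+\tfrac\alpha2|q|^2,\qquad q\in Q_{ad}. \tag{1.3}$$

A *mesh family* is a sequence of conforming triangulations, indexed by $h\le 1/2$ with $h\to0$, whose cells have diameter at most $C_0h$ and contain a disc of radius $h/C_0$. Let $V_h$ be the space of continuous piecewise linear functions and $V_h^0=V_h\cap H_0^1(\Omega)$. We use the nodal interpolant $I_h$, the Ritz projection $R_h$ onto $V_h^0$, and the $L^2(\Gamma)$ projection $\Pi_h$ onto the traces of $V_h$. As in [2, 4], we define $H_hg\in V_h$ by
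$$H_hg=\Pi_hg\ \text{ on }\Gamma,\qquad(\nabla H_hg,\nabla\phi_h)=0\quad\forall\phi_h\in V_h^0.$$
The discrete problem is
$$\text{Minimize } j_h(q_h)=\tfrac12\|R_hz_f+H_hBq_h-\bar u\|^2+\tfrac\alpha2|q_h|^2,\qquad q_h\in Q_{ad}. \tag{1.4}$$

Let $r_m$ be the distance to the $m$th vertex and $\omega_m<\pi$ the interior angle there. We set
$$w=\sum_mw_m(r_m),\qquad w_m(r)=\begin{cases}1,&\omega_m<\pi/2,\\ \log(2+1/r),&\omega_m=\pi/2,\\ r^{\pi/\omega_m-2},&\omega_m>\pi/2.\end{cases}$$
Our main result, Theorem 3.1, concerns desired states in $W^{1,p}(\Omega)$, $p>2$. It shows that $|q-q_h|=\mathcal O(h^2)$ for all such data and all mesh families if and only if
$$\int_\Omega w\,|\nabla^2Hg_i|\,dx<\infty,\qquad i=1,\dots,n. \tag{W}$$
For profiles supported inside an edge, (W) describes the Besov space $B^1_{1,1}$. Thus cusps $|s|^\beta$ with arbitrarily small $\beta>0$ give second order, while some $C^1$ profiles do not.

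Jumps violate (W). For piecewise constant profiles that are continuous at the vertices, Theorem 5.2 gives the bound $h^2|\log h|^2$ and shows that it is attained. It also gives $h^2|\log h|$ on uniformly refined meshes.

**Remark 1.1.** The control error is governed by
$$E_h(g,F)=(Hg-H_hg,F),$$
which is, up to sign, the error of the variational normal derivative of $z_F$ tested with $g$. The $L^2$ estimates of [2, 4] bound it by $h^{s+1/2}$ for rough data $g\in H^s(\Gamma)$, and weaker norms are treated in [9]. Winkler's estimate in $H^{-1/2}(\Gamma)$ [15] yields orders up to $3/2$ for $g\in H^{1/2}(\Gamma)$ and regular $F$. Pfefferer and Winkler [11] reach almost second order on suitable polygons by concentrating the mesh at the boundary. Products of primal and dual second derivatives are familiar as upper bounds from the dual weighted residual method [3]. We know of no earlier converse such as Proposition 4.3, and of no necessary condition on the profiles. Unlike [14], we do not treat a Neumann part of the boundary or quadrilateral cells.

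Section 2 contains a pointwise bound for the adjoint state and a discussion of (W). In Section 3 we state the main theorem and prove sufficiency. Necessity is proved in Section 4. Section 5 treats discontinuous profiles, and Section 6 lists consequences and open points.

## 2. OPTIMIZATION PROBLEM

The functionals $j$ and $j_h$ are quadratic with Hessians at least $\alpha I$, so (1.3) and (1.4) have unique solutions $q$ and $q_h$.

We use the following standard facts, see [8]. We have $\|z_F\|_{H^2}\le c\|F\|$. If $g$ is continuous on $\Gamma$ and smooth on each closed edge, then $Hg\in H^2(\Omega)$. If $Hg\in H^1(\Omega)$, its trace is $g$, by (1.2) and Green's formula. Finally, $\partial_nz_F$ is the trace of the $H^1$ function $\nu\cdot\nabla z_F$, where $\nu$ is any smooth vector field with $\nu\cdot n=1$ on every edge.

For bounded $F\in W^{1,1}(\Omega)$, put
$$\|F\|_*=\|F\|_{L^\infty}+\sup_{x\in\mathbb R^2}\int_\Omega\frac{|\nabla F(y)|}{|x-y|}\,dy.$$
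Then
$$\|F\|_*\le c\|F\|_{W^{1,p}}\quad(p>2),\qquad\|F\|_*\le c\|F\|_{W^{2,1}}. \tag{2.1}$$
The first bound follows from the Sobolev and Hölder inequalities. For the second, extend $F$ to $\mathbb R^2$ and use the planar embedding $W^{2,1}\subset C^0\cap H^1$ and Hardy's inequality $\int|v|/|y|\le\int|\nabla v|$.

**Proposition 2.1.** *If $\|F\|_*<\infty$, then $|\nabla^2z_F|\le c\|F\|_*\,w$ almost everywhere in $\Omega$.*

*Proof.* Write $z=z_F$. At the $m$th vertex take polar coordinates with $|\vartheta|<\omega_m/2$, and put $s_m=r^{\pi/\omega_m}\cos(\pi\vartheta/\omega_m)$ and
$$\tau_m=\begin{cases}\dfrac{r^2}4\Big(\dfrac{\cos2\vartheta}{\cos\omega_m}-1\Big),&\omega_m\ne\pi/2,\\[2mm]\dfrac{r^2}\pi(\vartheta\sin2\vartheta-\log r\cos2\vartheta)-\dfrac{r^2}4,&\omega_m=\pi/2.\end{cases} \tag{2.2}$$
Both functions vanish on the sides of the sector, $\Delta s_m=0$, and $-\Delta\tau_m=1$. For large $C$, the function $\tau_m+Cs_m$ is nonnegative on $\overline\Omega$. The maximum principle gives
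$$|z|\le\|F\|_{L^\infty}(\tau_m+Cs_m)\le c\|F\|_{L^\infty}\,r_m^2\,w_m(r_m). \tag{2.3}$$

Let $D$ be the disc about $x\in\Omega$ of radius $\delta=c_0\min_mr_m(x)$, with $c_0$ so small that $D$ meets at most one edge. If it meets one, place that edge on $\{x_2=0\}$ and extend $z$ and $F$ oddly. In either case $-\Delta\partial_1z=\partial_1F\in L^1(D)$.

The logarithmic potential $N$ of $\partial_1F|_D$ satisfies $|\nabla N|\le c\|F\|_*$, and $k=\partial_1z-N$ is harmonic in $D$. On the concentric disc of half the radius, $\nabla k$ equals its convolution with a radial mollifier of radius $\delta/2$. Moving the derivatives of $z$ onto the mollifier, we obtain there
$$|\nabla\partial_1z|\le c\delta^{-2}\|z\|_{L^\infty(D)}+c\|F\|_*.$$
Now apply (2.3) and $\partial_2^2z=-F-\partial_1^2z$. □

**Remark 2.2.** Since $w\in L^2(\Omega)$, condition (W) holds if $Hg_i\in H^2(\Omega)$, and in particular for the profiles of [14]. Conversely, (W) implies $Hg_i\in W^{2,1}(\Omega)$, so $g_i$ is continuous.

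Let $g$ be supported in a compact interval $I$ inside an edge. Its half-plane Poisson integral differs from $Hg$ by an $H^2(\Omega)$ function and has Hessian $\mathcal O(|x|^{-3})$ at infinity. Hence (W) says that this Hessian is integrable on the half-plane. By [13, Chapter V, §5], this is equivalent to $g\in B^1_{1,1}(\mathbb R)$, that is,
$$\int_0^\infty\!\!\int_{\mathbb R}|g(s+t)-2g(s)+g(s-t)|\,ds\,\frac{dt}{t^2}<\infty.$$
Cut-off cusps $|s|^\beta$, $\beta>0$, satisfy this condition.

Not all $C^1$ functions supported in $I$ satisfy it, by a classical argument. The integral dominates a multiple of $\sum_{k\ge1}|\widehat{g'}(2^k)|$. If it were always finite, the closed graph theorem and duality would bound $\sum_{k\le M}\cos2^ks$ in $L^1(I)$ modulo constants. But this norm grows like $\sqrt M$.

## 3. *A PRIORI* ERROR ANALYSIS

We set
$$\Lambda=\sup_{|\delta q|=1}\Big(\|HB\delta q\|+\int_\Omega w\,|\nabla^2HB\delta q|\,dx\Big),$$
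so that (W) means $\Lambda<\infty$.

**Theorem 3.1.** *Let $\Omega$ be a convex polygon, let $g_1,\dots,g_n\in L^2(\Gamma)$, and let $q$, $q_h$ solve* (1.3), (1.4).

(i) *If* (W) *holds, $f\in L^2(\Omega)$, and $\bar u\in W^{1,p}(\Omega)$ with $p>2$, then on every mesh family*
$$|q-q_h|\le\frac c\alpha\,h^2\Lambda\big(\|f\|+\|\bar u\|_{W^{1,p}}+\Lambda|q|\big),$$
*where $c$ depends only on $\Omega$, $p$ and $C_0$.*

(ii) *If* (W) *fails, $f=0$, and $0$ is an interior point of $Q_{ad}$, then there are $\bar u\in C^\infty(\overline\Omega)$ and a mesh family with $h^{-2}|q-q_h|\to\infty$.*

We prepare the proof of (i) with three propositions. Write $e_h(g)=Hg-H_hg$, and let $Z_h$ extend a discrete trace by zero at the interior nodes. The representation below, and its combination with maximum norm estimates, follow the approach of [1, Lemma 4.3].

**Proposition 3.2.** *Let $g\in L^2(\Gamma)$, $F\in L^2(\Omega)$, $z=z_F$ and $v_h\in V_h$. Then*
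$$\begin{aligned}E_h(g,F)={}&-(\nabla v_h,\nabla(z-R_hz))-(g-v_h,\partial_nz-\Pi_h\partial_nz)_\Gamma\\&-(\nabla Z_h\Pi_h(g-v_h),\nabla(z-R_hz)).\end{aligned} \tag{3.1}$$
*Moreover, for every harmonic $k\in H^1(\Omega)$,*
$$\|e_h(g)\|\le ch\|\nabla(k-v_h)\|+ch^{1/2}\|g-v_h\|_\Gamma. \tag{3.2}$$

*Proof.* By (1.2) and Green's formula,
$$E_h(g,F)=-(g-\Pi_hg,\partial_nz)_\Gamma-(\nabla H_hg,\nabla z).$$
In the last term we may replace $z$ by $z-R_hz$. We may then replace $H_hg$ by $v_h+Z_h\Pi_h(g-v_h)$, which has the same trace. This proves (3.1).

For (3.2), use $(\nabla k,\nabla(z-R_hz))=0$ and the standard bounds
$$\|\nabla(z-R_hz)\|\le ch\|F\|,\quad\|\partial_nz-\Pi_h\partial_nz\|_\Gamma\le ch^{1/2}\|F\|,\quad\|\nabla Z_h\psi_h\|\le ch^{-1/2}\|\psi_h\|_\Gamma.\qquad\square$$

Taking $k=v_h=0$ shows that $H_hg\to Hg$ in $L^2(\Omega)$.

**Proposition 3.3.** *Let $d_h=\nabla j(q)-\nabla j_h(q)$ and let $u$ be the optimal state. For $g=B\delta q$,*
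$$d_h\cdot\delta q=E_h(g,u-\bar u)+E_h(Bq,Hg)-(e_h(Bq),e_h(g))+(z_f-R_hz_f,H_hg). \tag{3.3}$$
*We have $|q-q_h|\le|d_h|/\alpha$. If $q$ is an interior point of $Q_{ad}$, then also $|d_h|\le c|q-q_h|$ for small $h$.*

*Proof.* The left side of (3.3) equals $(u-\bar u,e_h(g))+(z_f-R_hz_f+e_h(Bq),H_hg)$, which gives the formula. As in [14, Proposition 3.5], the two variational inequalities yield
$$\alpha|q_h-q|^2\le(\nabla j_h(q_h)-\nabla j_h(q))\cdot(q_h-q)\le d_h\cdot(q_h-q).$$
In particular $q_h\to q$. If $q$ is interior, then $\nabla j(q)=\nabla j_h(q_h)=0$ for small $h$. Hence $d_h=j_h''(q_h-q)$, and the matrices $j_h''$ are bounded. □

By a *weight* we mean a finite sum $\varrho(x)=\sum_k\phi_k(|x-y_k|)$ with $y_k\in\Gamma$, where each $\phi_k(r)$ is $\log(2+1/r)$ or $r^{-\sigma}$ with $0\le\sigma<1$. Replacing $r$ by $r+h$ defines $\varrho_h\le\varrho$. By convexity of $\Omega$, $w$ is a weight.

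We need a theorem of Diening, Rolfes and Salgado [7, Theorem 3.1]. On a convex polygon with quasi-uniform meshes, every $v\in W_0^{1,1}(\Omega)$ satisfies
$$|\nabla R_hv|\le c\,\mathcal M(\nabla v)\quad\text{almost everywhere}, \tag{3.4}$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator and $v$ is extended by zero.

**Proposition 3.4.** *Let $z=z_F$ satisfy $|\nabla^2z|\le\varrho$ for a weight $\varrho$. Then*
$$|\nabla(z-I_hz)|+|\nabla(z-R_hz)|\le ch\varrho_h. \tag{3.5}$$
*If $U=Hg\in W^{1,1}(\Omega)$, then for all $v_h\in V_h$,*
$$\big|E_h(g,F)-(\nabla(U-v_h),\nabla(z-R_hz))\big|\le ch\int_\Gamma\varrho_h|g-v_h|. \tag{3.6}$$
*If $U\in W^{2,1}(\Omega)$, then*
$$|E_h(g,F)|\le ch^2\int_\Omega\varrho_h|\nabla^2U|,\qquad\|e_h(g)\|\le ch\|\nabla^2U\|_{L^1}. \tag{3.7}$$

*Proof.* Each function $\phi(r)=\phi_k(r+h)$ is nonincreasing, and $r\phi(r)$ is nondecreasing. This implies
$$\varrho_h(x)\le(1+|x-y|/h)\,\varrho_h(y),\qquad\mathcal M\varrho_h\le c\varrho_h. \tag{3.8}$$
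To see the second bound, consider a disc about $x$ of radius $t$. If $t\le|x-y_k|/2$, then $\phi\le2\phi(|x-y_k|)$ on it. Otherwise it lies in the disc of radius $3t$ about $y_k$, where the mean of $\phi$ is at most $2\phi(3t)\le2\phi(|x-y_k|)$.

The integral of $\varrho$ along a segment in a cell $K$ is at most $ch\min_K\varrho_h$, because $\sigma<1$. So $\nabla z$ is continuous on $\overline\Omega$, and its oscillation on $K$ obeys the same bound. This gives (3.5) for $I_h$, and also $|\partial_nz-I_h\partial_nz|\le ch\varrho_h$ on $\Gamma$. Applying (3.4) to $z-I_hz$ and using (3.8) completes the proof of (3.5).

The boundary mass matrix has the form $D(I+N)$, where $D$ is diagonal, $N$ couples only neighboring nodes, and $\|N\|_\infty=1/2$. The Neumann series bounds the kernel of $\Pi_h$ by $ch^{-1}e^{-|x-y|/(ch)}$. By (3.8), $\Pi_h$ is therefore uniformly bounded in both norms $\|\varrho_h\psi\|_{L^1(\Gamma)}$ and $\|\psi/\varrho_h\|_{L^\infty(\Gamma)}$. Consequently,
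$$|\partial_nz-\Pi_h\partial_nz|\le ch\varrho_h,\qquad\int_\Omega\varrho_h|\nabla Z_h\Pi_h\psi|\le c\int_\Gamma\varrho_h|\psi|.$$
Since $z-R_hz$ is Lipschitz and vanishes on $\Gamma$, we have $(\nabla U,\nabla(z-R_hz))=0$. Now (3.1) gives (3.6).

Finally, the embedding $W^{2,1}\subset C^0\cap H^1$ and the Bramble–Hilbert lemma give
$$\|U-I_hU\|_{L^\infty(K)}+\|\nabla(U-I_hU)\|_{L^2(K)}\le c\|\nabla^2U\|_{L^1(K)}.$$
Insert $v_h=I_hU$ in (3.6), and in (3.2) with $k=U$. Summing over the cells yields (3.7). □

*Proof of Theorem 3.1* (i). Let $|\delta q|=1$ and $g=B\delta q$. By (2.1),
$$\|Hg\|_*\le c\Lambda,\qquad\|u-\bar u\|_*\le c(\|f\|+\|\bar u\|_{W^{1,p}}+\Lambda|q|).$$
Proposition 2.1 and (3.7) with $\varrho=w$ give the required bound for the first two terms of (3.3). The third term is at most $ch^2\Lambda^2|q|$ by (3.7), and the fourth is at most $ch^2\Lambda\|f\|$. Proposition 3.3 concludes the proof. □

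## 4. NECESSITY OF THE CONDITION

We compare meshes that have the same nodes and differ in some interior edges.

The *uniform refinement* of a coarse triangulation divides each triangle into $N^2$ congruent triangles similar to it. We put $h=1/N$. Let $T$ be a coarse triangle with edge vectors $a$, $b$, $a-b$. Inside $T$, the cells pair into parallelograms
$$Y=\{x_Y+sha+thb:\ 0\le s,t\le1\},$$
each cut by the diagonal parallel to $a-b$. To *flip* $Y$ is to use the other diagonal. We flip only parallelograms contained in the interior of $T$. All meshes obtained in this way are conforming and share one constant $C_0$.

For a vector $v$ of nodal values, let $v^-$ and $v^+$ be the corresponding finite element functions before and after flipping. Put
$$\delta_Yv=v(x_Y+ha+hb)-v(x_Y+ha)-v(x_Y+hb)+v(x_Y).$$
Let $\beta_Y$ be the pyramid function on $Y$ with height one at the center, so that $\int\beta_Y=|Y|/3$. The effect of a flip on the Dirichlet energy, which enters the next proof, is the basis of Rippa's theorem [12].

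**Proposition 4.1.** *Let $U_h=H_hg$ on the unflipped mesh. Let primes refer to a flipped mesh, and let $z_h'=R_h'z_F$. Then*
$$E_h(g,F)-E_h'(g,F)=\sum_{Y\text{ flipped}}\delta_YU_h\Big(\frac12(F,\beta_Y)-\frac{a\cdot b}{|a\wedge b|}\,\delta_Yz_h'\Big). \tag{4.1}$$

*Proof.* On a flipped $Y$ there is an affine function $l$ with
$$v^+=l+\delta_Yv\,\min(s,t),\qquad v^-=l+\delta_Yv\,\max(s+t-1,0).$$
Hence $v^+-v^-=\frac12\delta_Yv\,\beta_Y$. Since $\int_Y\nabla\beta_Y=0$, the affine parts do not affect the change in energy, and
$$\int_Y(\nabla v^+\cdot\nabla\phi^+-\nabla v^-\cdot\nabla\phi^-)=-|Y|\,\nabla s\cdot\nabla t\;\delta_Yv\,\delta_Y\phi=\frac{a\cdot b}{|a\wedge b|}\,\delta_Yv\,\delta_Y\phi. \tag{4.2}$$
With $U_h'=H_h'g$, the left side of (4.1) is $(F,U_h^+-U_h^-)+(F,U_h'-U_h^+)$. The first summand gives the terms with $\beta_Y$. In the second, $U_h'-U_h^+$ vanishes on $\Gamma$, so
$$(F,U_h'-U_h^+)=(\nabla z_h',\nabla(U_h'-U_h^+))=-(\nabla z_h',\nabla U_h^+).$$
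Add $(\nabla(z_h')^-,\nabla U_h^-)=0$ and apply (4.2). □

**Proposition 4.2.** *Let $g\in L^2(\Gamma)$, $F\in C^\infty(\overline\Omega)$, $U=Hg$ and $z=z_F$. Let $D$ be open with $\overline D\subset\operatorname{int}T$, and flip all $Y\subset D$. Then*
$$\lim_{h\to0}\frac{E_h'(g,F)-E_h(g,F)}{h^2}=\frac1{6|a\wedge b|^2}\int_D\partial_a\partial_bU\;L_{ab}z\,dx,$$
*where $\partial_a=a\cdot\nabla$ and $L_{ab}z=|a\wedge b|^2\Delta z+6(a\cdot b)\,\partial_a\partial_bz$.*

*Proof.* We regard $h^{-2}\delta_YU_h$ and $h^{-2}\delta_Yz_h'$ as piecewise constant functions. We show that the first converges strongly and the second weakly in $L^2_{loc}(\operatorname{int}T)$.

A function $v_h$ that is discrete harmonic in $D_1$ satisfies $\|v_h\|_{H^1(D_0)}\le c\|v_h\|_{L^2(D_1)}$ for $D_0\Subset D_1$ and small $h$, see [10]. Inside $T$, the unflipped mesh is invariant under translation by $ha$ and $hb$. The corresponding difference quotients of $U_h$ are therefore locally discrete harmonic.

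Three applications of the estimate bound the mixed second difference quotient of $U_h$ in $H^1_{loc}$. Since $U_h\to U$ in $L^2$, Rellich's theorem shows that this quotient converges to $\partial_a\partial_bU$ in $L^2_{loc}$. Freezing it at the nodes $x_Y$ changes it by $\mathcal O(h)$ in $L^2_{loc}$. Thus $h^{-2}\delta_YU_h\to\partial_a\partial_bU$ strongly.

Next, $\psi_h=z_h'-I_h'z$ satisfies $\|\psi_h\|_{H^1}\le ch$ and $|\delta_Y\psi_h|\le c\|\nabla\psi_h\|_{L^2(Y)}$. So $h^{-2}\delta_Y\psi_h$ is bounded in $L^2$. By summation by parts, its integral against a fixed function in $C_c^\infty(\operatorname{int}T)$ is $\mathcal O(\|\psi_h\|)$. It therefore tends weakly to zero. As $z$ is smooth in $\Omega$, we get $h^{-2}\delta_Yz_h'\rightharpoonup\partial_a\partial_bz$.

The indicator function of the flipped region tends pointwise to that of $D$. We can now pass to the limit in (4.1), using $|Y|=h^2|a\wedge b|$ and $F=-\Delta z$. □

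**Proposition 4.3.** *Let $g\in L^2(\Gamma)$ and $F\in C^\infty(\overline\Omega)$ satisfy*
$$\int_\Omega|\nabla^2Hg|\,|\nabla^2z_F|\,dx=\infty.$$
*Then $h^{-2}|E_h(g,F)|\to\infty$ on some mesh family.*

*Proof.* Write $U=Hg$ and $z=z_F$. The integrand is locally bounded in $\Omega$, so the integral diverges in every neighborhood of some $y\in\Gamma$. Choose coordinates in which an edge containing $y$ has direction $a=(1,0)$.

Take four small triangles in $\overline\Omega$, each containing a relative neighborhood of $y$. We choose them so that the $k$th has sides parallel to $a$ and $b_k$, with $b_1,\dots,b_4$ pairwise nonparallel. If $y$ is a vertex, this is done by cutting off the corner in four directions. Each triangle belongs to a coarse triangulation of $\Omega$, obtained by triangulating its complement without new vertices.

At a fixed point of $\Omega$, consider the following forms in $b=(\xi,\eta)$:
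$$\partial_a\partial_bU=\xi U_{11}+\eta U_{12},\qquad L_{ab}z=6\xi^2z_{11}+6\xi\eta z_{12}+\eta^2\Delta z.$$
Because $\Delta U=0$, the first vanishes identically only if $\nabla^2U=0$. The second vanishes identically only if $\nabla^2z=0$. A nonzero cubic form cannot vanish in four directions. Compactness of the unit spheres of the two spaces of Hessians therefore gives
$$\sum_{k=1}^4|\partial_a\partial_{b_k}U\;L_{ab_k}z|\ge c\,|\nabla^2U|\,|\nabla^2z|.$$
Hence $\partial_a\partial_bU\,L_{ab}z$ is not integrable on one of the four triangles $T$. By homogeneity, we may take $a$ and $b$ to be its edge vectors.

For each $N$, choose the set of flips in $T$ that maximizes $|E_h'(g,F)|$, the empty set being allowed. By Proposition 4.2, this family satisfies
$$\liminf_{h\to0}h^{-2}|E_h'(g,F)|\ge\frac1{12|a\wedge b|^2}\Big|\int_D\partial_a\partial_bU\,L_{ab}z\Big|$$
for every open $D\Subset\operatorname{int}T$. The right side is unbounded as $D$ exhausts the set where the integrand is positive, or the set where it is negative. □

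*Proof of Theorem 3.1* (ii). Choose $i$ and $y\in\Gamma$ such that $w|\nabla^2Hg_i|$ is integrable in no neighborhood of $y$. Let $z^0$ be a cut-off function at $y$ multiplied by

- the squared distance to the edge, if $y$ is not a vertex;
- $\tau_m$ from (2.2), if $y$ is a vertex with $\omega_m\le\pi/2$;
- $s_m$, if $y$ is a vertex with $\omega_m>\pi/2$.

In each case $z^0\in H^2\cap H_0^1$, $\Delta z^0\in C^\infty(\overline\Omega)$, and $|\nabla^2z^0|\ge cw$ near $y$.

The space $G=\operatorname{span}\{g_k\}$ is finite dimensional. So for some $\varepsilon>0$, no nonzero element of $G$ vanishes on $\Gamma_\varepsilon=\{x\in\Gamma:|x-y|>\varepsilon\}$. Every functional on $G$ is then represented by a smooth function compactly supported in $\Gamma_\varepsilon$ away from the vertices. Choose such a function $\psi$ with
$$(g,\psi)_\Gamma=-(g,\partial_nz^0)_\Gamma\qquad\forall g\in G.$$
Take $\zeta\in C^\infty(\overline\Omega)$ that vanishes on $\Gamma$ and near $y$, with $\partial_n\zeta=\psi$. Put $\bar u=-\Delta(z^0+\zeta)$.

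By (1.2), $\bar u$ is orthogonal to all $Hg_k$. Thus $q=0$, and the $i$th component of $d_h$ is $-E_h(g_i,\bar u)$. Near $y$ we have $z_{\bar u}=z^0$, so Proposition 4.3 applies. The lower bound in Proposition 3.3 finishes the proof. □

## 5. EXAMPLE: DISCONTINUOUS PROFILES

Let $y_1,\dots,y_L\in\Gamma$ be distinct points, none of them a vertex. Let $\theta_\ell\in(0,\pi)$ be the polar angle about $y_\ell$, measured from the edge. This function is harmonic in $\Omega$. Approximation by translates shows that it is the harmonic extension of its boundary values, which we also denote by $\theta_\ell$.

**Assumption 5.1.** We have $g_i=\sum_\ell\gamma_{i\ell}\theta_\ell+\tilde g_i$, where $\gamma_{i\ell}\in\mathbb R$ and the $\tilde g_i$ satisfy (W).

This holds for piecewise constant profiles with jumps at the $y_\ell$, because $\tilde g_i$ can then be taken continuous and smooth on each edge. The jump of $Bq$ at $y_\ell$ has size $\pi|J_\ell|$, where $J_\ell=\sum_iq_i\gamma_{i\ell}$.

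**Theorem 5.2.** *Let Assumption 5.1 hold, let $f\in L^2(\Omega)$, and let $\bar u\in W^{1,p}(\Omega)$ with $p>2$.*

(i) *On every mesh family, $|q-q_h|=\mathcal O(h^2|\log h|^2)$.*

(ii) *On the uniform refinements of any coarse triangulation, $|q-q_h|=\mathcal O(h^2|\log h|)$.*

(iii) *If $q$ is an interior point of $Q_{ad}$ and $Bq$ has a jump, there is a mesh family with $|q-q_h|\ge ch^2|\log h|^2$ for some $c>0$ and all small $h$.*

We first isolate the terms that can carry two logarithms.

**Proposition 5.3.** *Under the assumptions of Theorem 5.2, on every mesh family, $E_h(\theta_\ell,\theta_\ell)=\mathcal O(h^2|\log h|^2)$ and*
$$(d_h)_i=2\sum_\ell\gamma_{i\ell}J_\ell\,E_h(\theta_\ell,\theta_\ell)+\mathcal O(h^2|\log h|). \tag{5.1}$$

*Proof.* Fix $\ell$ and write $\theta=\theta_\ell$. Choose coordinates with $y_\ell=0$ and $\Omega\subset\{x_2>0\}$, and let $r=|x|$. The function $\frac12(x_1x_2\log r-x_2^2\theta)$ vanishes for $x_2=0$ and has Laplacian $-\theta$. After multiplication by a cut-off function $\eta$, it differs from $z_\theta$ by some $z_F$ with $F\in C^\infty(\overline\Omega)$. Proposition 2.1 gives
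$$\nabla^2z_\theta=\tfrac12\eta\log r\;\nabla^2(x_1x_2)+\mathcal O(w). \tag{5.2}$$
Thus Proposition 3.4 applies to a multiple of $z_\theta$ with the weight $\varrho^\ell=w+\log(2+1/r)$.

Set $\theta(0)=0$ to define $I_h\theta$. Then
$$|\nabla(\theta-I_h\theta)|\le\frac{ch}{r(r+h)}. \tag{5.3}$$
On $\Gamma$, the function $\theta-I_h\theta$ is bounded on the at most two mesh edges containing $0$, and is $\mathcal O(h^2)$ elsewhere. So (3.2) with $k=0$ yields $\|e_h(\theta)\|^2\le ch^2|\log h|$. Together with (3.7), this shows that the last two terms of (3.3) are $\mathcal O(h^2|\log h|)$.

Whenever $|\nabla^2z_F|\le c\varrho$, with $\varrho$ one of $w,\varrho^1,\dots,\varrho^L$, estimate (3.6) gives
$$E_h(\theta,F)=(\nabla(\theta-I_h\theta),\nabla(z_F-R_hz_F))+\mathcal O(h^2|\log h|). \tag{5.4}$$
By (3.5) and (5.3), the first term on the right is bounded by
$$ch^2\int_\Omega\frac{\varrho_h}{r(r+h)}\,dx.$$
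This is $\mathcal O(h^2|\log h|^2)$ for $\varrho=\varrho^\ell$, and $\mathcal O(h^2|\log h|)$ for the other weights, which are bounded near $0$. Also $E_h(\tilde g_i,\theta)=\mathcal O(h^2|\log h|)$ by (3.7), since $\varrho^\ell_h\le c|\log h|\,w$.

By (2.1), both $u-\bar u-\sum_\ell J_\ell\theta_\ell$ and $H\tilde g_i$ have finite norm $\|\cdot\|_*$. Expanding the first two terms of (3.3) bilinearly now gives (5.1). □

Next we compute the coefficient of the double logarithm, in the same local coordinates. For a triangle $T$ and quadratic forms $P,\tilde P$, let $M_T(P,\tilde P)$ be the mean over $T$ of
$$\nabla(P-I_TP)\cdot\nabla(\tilde P-I_T\tilde P),$$
where $I_T$ interpolates at the vertices. This number is unchanged if $T$ is translated or replaced by $-T$.

**Proposition 5.4.** *Let rays with unit directions $t_0=(1,0),t_1,\dots,t_m=(-1,0)$, in counterclockwise order, divide a fixed half-disc about $y_\ell=0$ into sectors. Suppose there are fixed triangles $T_k$ and $C>0$ such that every cell in the $k$th sector at distance at least $Ch$ from the rays is a translate of $\pm hT_k$. Then*
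$$E_h(\theta,\theta)=\kappa h^2|\log h|^2+\mathcal O(h^2|\log h|),\qquad\kappa=\frac18\sum_{k=1}^mM_{T_k}(P_k,x_1x_2),$$
*where $P_k(x)=(x\cdot t_k)^2-(x\cdot t_{k-1})^2$.*

*Proof.* Shrink the half-disc so that $\eta=1$ and $w$ is bounded on it. Call the cells described in the hypothesis *regular*. We use (5.4) with $z=z_\theta$.

The right side of (5.3) has integral $\mathcal O(h)$ over any $\mathcal O(h)$-neighborhood of the rays. By (3.5), these neighborhoods contribute $\mathcal O(h^2|\log h|)$ to (5.4). Cells not contained in the half-disc contribute $\mathcal O(h^2)$. Only the regular cells remain.

Let $K$ be regular with centroid $r_Kt(\vartheta_K)$, where $t(\vartheta)=(\cos\vartheta,\sin\vartheta)$. The quadratic Taylor term of $\theta$ at the centroid is
$$P_K(\xi)=-\frac1{2r_K^2}\,\frac d{d\vartheta}\big(\xi\cdot t(\vartheta)\big)^2\Big|_{\vartheta=\vartheta_K},$$
and on $K$,
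$$\nabla(\theta-I_h\theta)=\nabla(P_K-I_KP_K)+\mathcal O(h^2r_K^{-3}). \tag{5.5}$$
Split $z-R_hz=(z-I_hz)+\psi_h$. By (3.5), $|\nabla\psi_h|\le ch|\log h|$ on the half-disc.

For the part with $\psi_h$ we use the classical cancellation between neighboring cells, cf. [5]. Let $a,b$ be two edge vectors of $T_k$. By (5.5),
$$\int_K\nabla(\theta-I_h\theta)=\pm h^3\big(\mu(P_K)\,a+\mu'(P_K)\,b\big)+\mathcal O(h^4r_K^{-3}),$$
where the linear functionals $\mu,\mu'$ depend only on $T_k$, and the sign is that of $\pm hT_k$. Two cells sharing an edge parallel to $a$ have opposite signs and the same value of $\partial_a\psi_h$. Their coefficients of $\partial_a\psi_h$ therefore sum to $\mathcal O(h^4r_K^{-3})$. Unpaired cells lie within $\mathcal O(h)$ of the boundary of a sector and have coefficients $\mathcal O(h^3r_K^{-2})$. The same holds for $b$. All these bounds sum to $\mathcal O(h)$, so $\psi_h$ contributes $\mathcal O(h^2|\log h|)$.

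By (5.2), we have on $K$
$$\nabla(z-I_hz)=\tfrac12\log r_K\;\nabla(x_1x_2-I_K(x_1x_2))+\mathcal O(h).$$
Multiplying by (5.5) and summing gives
$$E_h(\theta,\theta)=\frac{h^2}2\sum_k\sum_K|K|\log r_K\;M_{T_k}(P_K,x_1x_2)+\mathcal O(h^2|\log h|),$$
where $K$ runs over the regular cells of the $k$th sector. The inner sum is a Riemann sum for a function that is $\mathcal O(r^{-2}|\log h|)$ and has gradient $\mathcal O(r^{-3}|\log h|)$. It differs by $\mathcal O(|\log h|)$ from the integral over the part $r>h$ of the sector. The angular integral of $r_K^2P_K$ is $-\frac12P_k$, and the radial integral of $r^{-1}\log r$ is $-\frac12|\log h|^2+\mathcal O(1)$. This gives $\kappa$. □

*Proof of Theorem 5.2.* Part (i) follows from Propositions 3.3 and 5.3.

(ii) We show that $\kappa=0$ at every $y_\ell$. If $y_\ell$ is not a coarse node, there is one sector and $P_1=0$. Otherwise the coarse triangles at $y_\ell$ are $T_k=\operatorname{conv}\{0,a_{k-1},a_k\}$ with $a_k=l_kt_k$. We claim that for every quadratic form $P$,
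$$M_{T_k}(P_k,P)=\tfrac13\big(P(a_k)-P(a_{k-1})\big). \tag{5.6}$$

Write $x=\sigma t_{k-1}+\tau t_k$ and $\chi=t_{k-1}\cdot t_k$. Put $X=2\sigma-l_{k-1}$ and $X'=2\tau-l_k$. Then $P_k=(1-\chi^2)(\tau^2-\sigma^2)$. For $P=c_0\sigma^2+c_1\sigma\tau+c_2\tau^2$, the integrand in $M_{T_k}(P_k,P)$ is
$$-(X+\chi X')(c_0X+c_1\tau)+(X'+\chi X)(c_2X'+c_1\sigma).$$
The means of $X^2$ and $X'^2$ over $T_k$ are $l_{k-1}^2/3$ and $l_k^2/3$. The means of $XX'$, $X\sigma$ and $X'\tau$ vanish, and those of $X\tau$ and $X'\sigma$ are equal. This proves (5.6).

The sum defining $\kappa$ therefore telescopes. It vanishes because $x_1x_2=0$ at $a_0$ and $a_m$. Now apply (5.1) and Proposition 3.3.

(iii) Choose $\ell$ with $J_\ell\ne0$. Take a coarse triangulation containing the triangle $T$ with vertices $(-s/2,0)$, $(s/2,0)$, $(s/2,s)$, where $s$ is so small that $T$ contains no other jump point. Put $a=(s,0)$ and $b=(s,s)$. Refine uniformly and flip all parallelograms contained in $\operatorname{int}T\cap\{x_1>0\}$.

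Proposition 5.4 applies with the two quadrants as sectors and with
$$T_1=\operatorname{conv}\{0,a,a+b\},\qquad T_2=\operatorname{conv}\{0,a,b\},\qquad P_1=-P_2=x_2^2-x_1^2.$$
For $s=1$, the integrand of $M_{T_1}(P_1,x_1x_2)$ is $x_1-3x_2-2$, with mean $-2$. The integrand of $M_{T_2}(P_1,x_1x_2)$ is $1-x_1-x_2$, with mean $0$. Hence $\kappa=-s^2/4$ at $y_\ell$. At the other jump points, $\kappa=0$ by the proof of (ii). Thus
$$(d_h)_i=-\tfrac12s^2\gamma_{i\ell}J_\ell\,h^2|\log h|^2+\mathcal O(h^2|\log h|).$$
Since $J_\ell\ne0$, some $\gamma_{i\ell}$ is nonzero, and Proposition 3.3 gives the lower bound. □

## 6. CONCLUSIONS

On convex polygons and for desired states in $W^{1,p}$, $p>2$, condition (W) describes exactly the profiles for which linear elements guarantee second order on all quasi-uniform meshes. We close with three consequences of the proofs and with the points left open.

1. *Dimension of the control space.* The constant $c$ in Theorem 3.1 (i) does not depend on $n$. The same proof applies to any Hilbert space of controls with $\Lambda<\infty$, if the control is not discretized.

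2. *Other boundary approximations.* Theorem 3.1 (ii) remains true for any linear choice of discrete boundary values that is unaffected by interior flips and makes the discrete states converge in $L^2(\Omega)$. Its proof uses no other property of $\Pi_h$.

3. *Desired states in $L^2(\Omega)$.* If all such states are admitted, as in [14], the exact condition becomes $Hg_i\in H^2(\Omega)$. Sufficiency follows from (3.2) and (3.3).

   For necessity, fix any mesh family, and take $f=0$, $Q_{ad}=\mathbb R^n$ and $\bar u$ orthogonal to $\mathcal X=\operatorname{span}\{Hg_i\}$. Proposition 3.3 and the uniform boundedness principle give $\operatorname{dist}_{L^2}(H_hg_i,\mathcal X)\le ch^2$. Since $H_hg_i\to Hg_i$ and $\mathcal X$ is finite dimensional, also $\operatorname{dist}_{L^2}(Hg_i,V_h)\le ch^2$. Taylor expansion on the cells then bounds $\|\nabla^2Hg_i\|_{L^2(D)}$ uniformly in $D\Subset\Omega$.

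4. *Open points.* We have not shown that the remaining logarithm in Theorem 5.2 (ii) is necessary. For jumps at vertices, Theorem 3.1 rules out a general second-order estimate but does not give the exact order. Nonconvex polygons and mixed boundary conditions would require a substitute for (3.4).

## REFERENCES

1. T. Apel, M. Mateos, J. Pfefferer, and A. Rösch (2018). Error estimates for Dirichlet control problems in polygonal domains: quasi-uniform meshes. *Math. Control Relat. Fields* 8(1):217–245.
2. T. Apel, S. Nicaise, and J. Pfefferer (2016). Discretization of the Poisson equation with non-smooth data and emphasis on non-convex domains. *Numer. Methods Partial Differential Equations* 32(5):1433–1454.
3. R. Becker and R. Rannacher (2001). An optimal control approach to a posteriori error estimation in finite element methods. *Acta Numer.* 10:1–102.
4. M. Berggren (2004). Approximations of very weak solutions to boundary-value problems. *SIAM J. Numer. Anal.* 42(2):860–877.
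5. H. Blum, Q. Lin, and R. Rannacher (1986). Asymptotic error expansion and Richardson extrapolation for linear finite elements. *Numer. Math.* 49:11–37.
6. E. Casas and J.-P. Raymond (2006). Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations. *SIAM J. Control Optim.* 45(5):1586–1611.
7. L. Diening, J. Rolfes, and A.J. Salgado (2024). Pointwise gradient estimate of the Ritz projection. *SIAM J. Numer. Anal.* 62(3):1212–1225. arXiv:2305.03575.
8. P. Grisvard (1985). *Elliptic Problems in Nonsmooth Domains.* Pitman, Boston.
9. S. May, R. Rannacher, and B. Vexler (2013). Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems. *SIAM J. Control Optim.* 51(3):2585–2611.
10. J.A. Nitsche and A.H. Schatz (1974). Interior estimates for Ritz–Galerkin methods. *Math. Comp.* 28:937–958.
11. J. Pfefferer and M. Winkler (2019). Finite element error estimates for normal derivatives on boundary concentrated meshes. *SIAM J. Numer. Anal.* 57(5):2043–2073.
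12. S. Rippa (1990). Minimal roughness property of the Delaunay triangulation. *Comput. Aided Geom. Design* 7(6):489–497.
13. E.M. Stein (1970). *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton.
14. B. Vexler (2007). Finite element approximation of elliptic Dirichlet optimal control problems. *Numer. Funct. Anal. Optim.* 28(7–8):957–973.
15. M. Winkler (2020). Error estimates for variational normal derivatives and Dirichlet control problems with energy regularization. *Numer. Math.* 144:413–445.
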